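# A Short Proof of the Convergence Rate of Overlapping DDMs for the Dual ROF Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang and Yang proved that their parallel and successive overlapping domain decomposition methods (DDMs) for the dual Rudin–Osher–Fatemi (ROF) model recover the restored image with $L^2$ error $O(n^{-1/2})$ after $n$ iterations. We give a short proof that treats both methods at once. The setting is theirs: a Lipschitz partition of unity with $M_c$ colors, a feasible initial guess, exact local solves, and a relaxation parameter at most $1/M_c$ (parallel) or $1$ (successive). The proof consists of two pointwise inequalities and one use of the local optimality condition, and it gives a smaller explicit constant. If the subdomain boundaries have measure zero, $M_c$ can be replaced by the largest number of subdomains that cover a point.

## 1. Introduction

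Given a noisy image $g\in L^2(\Omega)$ and a weight $\lambda>0$, the ROF model [9] takes as the restored image the minimizer $u^*$ of
$$\lambda\, TV(u)+\tfrac12\|u-g\|_{L^2(\Omega)}^2 .$$
In the dual approach [2], one computes $u^*=g-\lambda\operatorname{div}\mathbf p^*$, where $\mathbf p^*$ solves
$$\min_{\mathbf p\in K}\Big\{D(\mathbf p):=\int_\Omega(\lambda\operatorname{div}\mathbf p-g)^2\,dx\Big\},\qquad K:=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le1\}.\tag{1.1}$$

Building on the constraint decomposition of Tai [10], Chang, Tai, Wang and Yang [3] split $K$ by a partition of unity. They obtained a parallel subspace correction (PSC) method and a successive subspace correction (SSC) method, and proved the rate $O(n^{-1/2})$ although $D$ is not strongly convex. The analyses of these and related methods fall into three groups.

- **The original analysis.** The proof in [3] combines an $L^2$-stable decomposition, a descent lemma, a cyclic telescoping of gradients and a nonlinear recurrence. It ends by optimizing an auxiliary parameter.
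- **Parallel methods.** Park [6] gave a simpler proof for a related additive method, using a descent rule and the recurrence lemma of [3]. In [7] he analyzed additive Schwarz methods in general as gradient methods. Neither paper treats SSC.
- **Successive methods.** The closest work to ours is that of Hilb and Langer [5], who treat PSC and SSC in a common notation and also allow inexact local solves and more general operators. They bound step lengths by energy differences, estimate a double sum of gradient increments, and distinguish two regimes of convergence. More recently, Park [8] extended the Xu–Zikatanov identity to composite quadratic problems and gave abstract sufficient conditions for a sublinear rate of SSC.

Our simplification is to estimate at each point of $\Omega$, and in $\ell^1$ over the colors, before integrating. In either method, the image produced by a local problem differs from the current image by at most the sum of the absolute values of the corrections. The $\ell^1$ size of the decomposed error is given by the product rule. The product of these two bounds controls the whole interaction between subdomains, and it is absorbed by a square already present in the energy decrement. Hence no step-length lemma, double sum of gradients or distinction of regimes is needed, and no result of [3] or [5] is used.

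The remaining ingredients are known. Comparison with a point on the segment from the iterate to a minimizer goes back to Frank and Wolfe [4], and is used for Schwarz methods in [7] and [5, Proposition 4.10]. The expansion of the energy decrement is classical for relaxation methods; compare [8, (3.13)]. The final passage to reciprocals is standard; see [1] and [5, Lemma 4.6].

Section 2 recalls the algorithms, Section 3 states and proves the estimate, and Section 4 concludes.

## 2. The overlapping domain decomposition algorithms

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, for instance a rectangle. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The space $H_0(\operatorname{div};\Omega)$ is the closure of $(C_0^\infty(\Omega))^2$ in the norm $(\|\mathbf p\|^2+\|\operatorname{div}\mathbf p\|^2)^{1/2}$. Pointwise relations are understood almost everywhere.

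### 2.1. General setup

Let $\Omega=\bigcup_{j=1}^{M_c}\Omega_j$, where $\Omega_j$ is the union of the pairwise disjoint open subdomains of color $j$. Let $\delta$ be the overlap and $N_0$ the largest number of subdomains containing a common point, so that $N_0\le M_c$. As in [3], the functions $\theta_j\in H^1(\Omega)$ satisfy
$$\theta_j\ge0,\qquad \sum_j\theta_j=1,\qquad \operatorname{supp}\theta_j\subset\overline\Omega_j,\qquad |\nabla\theta_j|\le C_0/\delta .\tag{2.1}$$

At most $N_0$ of these continuous functions are positive at any point, since near that point the corresponding open sets $\Omega_j$ are all dense and therefore intersect. As $\nabla\theta_j=0$ a.e. on $\{\theta_j=0\}$, we have
$$\sum_j|\nabla\theta_j|\le N_0C_0/\delta.\tag{2.2}$$

The local constraint sets are
$$K_j:=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le\theta_j\}.$$
Multiplication by $\theta_j$ preserves $H_0(\operatorname{div};\Omega)$ and obeys the product rule, so $\theta_jK\subset K_j$. The triangle inequality gives $\sum_jK_j\subset K$.

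### 2.2. Formulation of the methods

Both methods start from some $\mathbf p^0\in K$.

**Algorithm I (PSC).** Fix $\alpha\in(0,1/M_c]$. Given $\mathbf p^n$, compute independently for each $j$
$$\hat{\mathbf q}_j^n\in\arg\min_{\mathbf v\in K_j}D\Big(\mathbf v+\sum_{i\ne j}\theta_i\mathbf p^n\Big).$$

**Algorithm II (SSC).** Fix $\alpha\in(0,1]$. Given $\mathbf p^n$, compute for $j=1,\dots,M_c$ in turn
$$\hat{\mathbf q}_j^n\in\arg\min_{\mathbf v\in K_j}D\Big(\mathbf v+\sum_{i<j}\mathbf q_i^n+\sum_{i>j}\theta_i\mathbf p^n\Big),\qquad \mathbf q_j^n=(1-\alpha)\theta_j\mathbf p^n+\alpha\hat{\mathbf q}_j^n .$$

In both cases the next iterate is
$$\mathbf p^{n+1}=(1-\alpha)\mathbf p^n+\alpha\sum_j\hat{\mathbf q}_j^n.\tag{2.3}$$
Since $\alpha\le1$ and $K$ is convex, all iterates lie in $K$.

The local problems and (1.1) have solutions, because each minimizes a continuous convex functional with bounded sublevel sets over a nonempty closed convex subset of $H_0(\operatorname{div};\Omega)$. Any solution may be chosen. If $\mathbf p$ minimizes $D$ over a convex set $S$, differentiation along segments gives the optimality condition
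$$\big(g-\lambda\operatorname{div}\mathbf p,\ \lambda\operatorname{div}(\mathbf p-\mathbf q)\big)\ge0\qquad\text{for all }\mathbf q\in S.\tag{2.4}$$

## 3. Convergence rate analysis

### 3.1. Main result

Fix any minimizer $\mathbf p^*$ of (1.1), and put
$$u^n:=g-\lambda\operatorname{div}\mathbf p^n,\qquad u^*:=g-\lambda\operatorname{div}\mathbf p^*,\qquad \zeta^n:=D(\mathbf p^n)-D(\mathbf p^*)=\|u^n\|^2-\|u^*\|^2 .$$

**Theorem 3.1.** *Assume (2.1), and let $\{\mathbf p^n\}$ be generated from $\mathbf p^0\in K$ by Algorithm I or Algorithm II. Then, for all $n\ge1$,*
$$\|u^n-u^*\|\le\sqrt{\zeta^n}\le\frac{C_*}{\sqrt n},\tag{3.1}$$
*where*
$$C_*:=2\sqrt{\frac{M_c}{\alpha}}\,\big(\sqrt{\zeta^0}+B\big),\qquad B:=\frac{2\lambda N_0C_0|\Omega|^{1/2}}{\delta}.$$

**Remark 3.1.** This contains Theorem 3.1 of the preprint version of [3], whose constant is
$$C=\Big(\frac2\alpha\big(1+8M_c^2+4\sqrt2M_c\big)+\sqrt2-1\Big)\sqrt{\zeta^0}+\frac{16\,C_0\lambda|\Omega|^{1/2}M_c\sqrt{N_0}}{\delta\sqrt\alpha}.$$
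Indeed, $\sqrt{M_c/\alpha}\le M_c/\alpha$ and $\sqrt{M_c}\,N_0\le M_c\sqrt{N_0}$, so $C_*\le C/4$. The same two inequalities give $C_*\le C$ when $1+8M_c^2+4\sqrt2M_c$ and $16$ are replaced by the coefficients $(2M_c+1)^2$ and $8\sqrt2$ that [5, Section 5.2] quotes from the journal version.

**Corollary 3.1.** *Suppose in addition that every $\partial\Omega_j$ has measure zero. Then (3.1) holds with $N_0$ in place of $M_c$ in $C_*$, and Algorithm I may be run with any $\alpha\in(0,1/N_0]$.*

**Remark 3.2.** Under this assumption no coloring is needed: each subdomain may have its own color, and SSC may visit the subdomains in any order. The SSC bounds in [3] and [5] grow with the number of colors.

### 3.2. The one-step estimate

Condition (2.4) at $\mathbf p^*$ reads $(u^*,u^n-u^*)\ge0$. Hence
$$\zeta^n=\|u^n-u^*\|^2+2(u^*,u^n-u^*)\ge\|u^n-u^*\|^2,\tag{3.2}$$
which is the first inequality of (3.1). The second rests on one lemma.

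**Lemma 3.1.** *Under the assumptions of Theorem 3.1, for all $n\ge0$ and $t\in[0,1]$,*
$$\zeta^n-\zeta^{n+1}\ge\alpha\Big(t\,\zeta^n-M_c\,t^2\big(\sqrt{\zeta^n}+B\big)^2\Big).\tag{3.3}$$

*Proof.* Let $\sigma=0$ for Algorithm I and $\sigma=\alpha$ for Algorithm II. Define
$$a_j:=\lambda\operatorname{div}(\hat{\mathbf q}_j^n-\theta_j\mathbf p^n),\qquad b_j:=\lambda\operatorname{div}\big(\theta_j(\mathbf p^*-\mathbf p^n)\big),\qquad \hat u_j:=u^n-a_j-\sigma\sum_{i<j}a_i .$$
In either algorithm, the $j$th local problem evaluates $D$ at its solution on the field
$$\mathbf p^n+(\hat{\mathbf q}_j^n-\theta_j\mathbf p^n)+\sigma\sum_{i<j}(\hat{\mathbf q}_i^n-\theta_i\mathbf p^n),$$
and $\hat u_j$ is $g$ minus $\lambda$ times the divergence of this field. Condition (2.4), with the competitor $\mathbf v=\theta_j\big((1-t)\mathbf p^n+t\mathbf p^*\big)\in K_j$, therefore gives
$$(\hat u_j,a_j)\ge t\,(\hat u_j,b_j).\tag{3.4}$$

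We now estimate $\sum_j\hat u_ja_j$ and $\sum_j\hat u_jb_j$ pointwise. Put $a:=\sum_ja_j$ and $s:=\sum_j|a_j|$, so that
$$a^2\le s^2\le M_c\sum_ja_j^2.\tag{3.5}$$

*The first sum.* By (2.3), $u^{n+1}=u^n-\alpha a$. Expanding and using $2\sum_{i<j}a_ia_j=a^2-\sum_ja_j^2$, we find
$$\frac{(u^n)^2-(u^{n+1})^2}{\alpha}-2\sum_j\hat u_ja_j=(2-\sigma)\sum_ja_j^2-(\alpha-\sigma)a^2\ \ge\ \sum_ja_j^2\ \ge\ \frac{s^2}{M_c}.\tag{3.6}$$
The first inequality holds for Algorithm II because $\sigma=\alpha\le1$. It holds for Algorithm I by (3.5), because $\sigma=0$ and $\alpha M_c\le1$.

*The second sum.* The product rule gives $b_j=\theta_j(u^n-u^*)+\lambda\nabla\theta_j\cdot(\mathbf p^*-\mathbf p^n)$. Using (2.1), (2.2) and $|\mathbf p^*-\mathbf p^n|\le2$, we obtain
$$\sum_jb_j=u^n-u^*,\qquad \sum_j|b_j|\le h:=|u^n-u^*|+\frac{2\lambda N_0C_0}{\delta}.\tag{3.7}$$
Since $|\hat u_j-u^n|\le s$ for every $j$, it follows that
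$$2\sum_j\hat u_jb_j\ \ge\ 2u^n(u^n-u^*)-2sh\ \ge\ (u^n)^2-(u^*)^2-2sh.\tag{3.8}$$

Integrate (3.6) and (3.8) over $\Omega$, link them by (3.4), and complete the square:
$$\frac{\zeta^n-\zeta^{n+1}}{\alpha}\ \ge\ t\,\zeta^n-2t\,(s,h)+\frac{\|s\|^2}{M_c}\ \ge\ t\,\zeta^n-M_c\,t^2\|h\|^2 .$$
Finally, $\|h\|\le\sqrt{\zeta^n}+B$ by (3.2). $\square$

### 3.3. Proof of Theorem 3.1 for Algorithms I and II

Taking $t=0$ in (3.3) shows that $\{\zeta^k\}$ is nonincreasing. We may therefore assume $\zeta^0\ge\dots\ge\zeta^n>0$, since there is nothing to prove if $\zeta^n=0$.

Let $R:=\sqrt{\zeta^0}+B$. For $k<n$, apply (3.3) at step $k$ with $t=\zeta^k/(2M_cR^2)\in[0,\tfrac12]$. Since $\sqrt{\zeta^k}+B\le R$, this gives
$$\zeta^k-\zeta^{k+1}\ \ge\ \frac{\alpha\,(\zeta^k)^2}{4M_cR^2}\ \ge\ \frac{\zeta^k\zeta^{k+1}}{C_*^2},\qquad\text{so}\qquad \frac1{\zeta^{k+1}}-\frac1{\zeta^k}\ge\frac1{C_*^2}.$$
Summing over $k=0,\dots,n-1$ yields $\zeta^n\le C_*^2/n$. Together with (3.2), this proves (3.1). $\square$

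### 3.4. Proof of Corollary 3.1

The field $\hat{\mathbf q}_j^n-\theta_j\mathbf p^n$ vanishes on the open set $\Omega\setminus\overline\Omega_j$, and hence so does $a_j$. If the boundaries have measure zero, then at almost every point at most $N_0$ of the $a_j$ are nonzero. Thus (3.5) holds with $N_0$ in place of $M_c$. The number $M_c$ entered the proof only through (3.5) and the accompanying condition $\alpha M_c\le1$, so it may be replaced by $N_0$ throughout. $\square$

**Remark 3.3.** For Algorithm I alone, with $\alpha\le1/M_c$, the proof of the lemma can be shortened further. Convexity of $D$, minimality of $\hat{\mathbf q}_j^n$ against the same competitor, and (3.7) give
$$\zeta^n-\zeta^{n+1}\ \ge\ \alpha\sum_j\big(\|u^n\|^2-\|u^n-a_j\|^2\big)\ \ge\ \alpha\sum_j\big(\|u^n\|^2-\|u^n-tb_j\|^2\big)\ \ge\ \alpha\big(t\,\zeta^n-t^2\|h\|^2\big).$$
Section 3.3 then yields (3.1) with the constant $2(\sqrt{\zeta^0}+B)/\sqrt\alpha$. This is the comparison argument of [5, 7] with (3.7) inserted. It relies on all local problems starting from the same iterate, which Lemma 3.1 does not require.

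## 4. Conclusion

For exact local solves and a feasible initial guess, the $O(n^{-1/2})$ estimate of [3] for both PSC and SSC follows from the pointwise inequalities (3.6) and (3.8), joined by the optimality condition (3.4). The resulting constant is smaller than that of [3], and it is independent of the number of colors when the subdomain boundaries have measure zero. The algorithms are unchanged, so we refer to [3] for numerical experiments. We have not treated the inexact solvers and nonlocal operators of [5], or coarse-grid corrections, and we make no claim that the rate is optimal.
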